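\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator*{\Exp}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\tor}[1]{\left| #1 \right|_{\mathbb{T}}}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Varieties of Groups in Which Wigderson's Conjecture Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that if $G$ is a finite nilpotent group of class at most $c$, then the average of any nontrivial irreducible representation of $G$ over $t$ uniformly random elements has expected operator norm $O_c(1/\sqrt t)$, whatever its dimension. Conversely, if the finite groups in a variety are not nilpotent of bounded class, then the supremum of this expected norm over those groups is $1$ for every $t$. This determines the varieties in which a conjecture of Wigderson, disproved in general by Moore and Russell, is true.
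\end{abstract}

\section{Introduction}

The average of a nontrivial character of a finite abelian group over $t$ random elements has size about $1/\sqrt t$, no matter how large the group is. For a nontrivial irreducible representation $\rho$ of an arbitrary finite group $G$, the corresponding quantity is
\[
W_t(\rho)=\Exp_{g_1,\ldots,g_t\in G}\norm{\frac1t\sum_{i=1}^t\rho(g_i)} ,
\]
where the $g_i$ are independent and uniform. For a class $\cC$ of finite groups, let $W_t(\cC)$ be the supremum of $W_t(\rho)$ over the nontrivial irreducible representations of its members. We say that \emph{Wigderson's conjecture holds for $\cC$} if $W_t(\cC)<1$ for some $t$.

Wigderson made the conjecture for the class of all finite groups. Moore and Russell~\cite{MR} refuted it using the powers $K^n$ of a group with trivial center; see also the later version with Lovett~\cite{LMR}. Zhao~\cite{Zhao} showed that in the affine groups of prime fields even the best choice of boundedly many elements fails. In the other direction, the matrix Chernoff proof~\cite{LR} of the Alon--Roichman theorem~\cite{AR} gives $W_t(\rho)=O(\sqrt{\log(2d_\rho)/t})$, where $d_\rho$ is the dimension. The universality theory of Brailovskaya and van Handel~\cite{BvH} gives $O(1/\sqrt t)$ once $t$ exceeds a power of $\log d_\rho$, and Chen et al.~\cite{Chen} prove a bound of this type for the Pauli groups, which have class $2$. These estimates say nothing when $t$ is fixed and $d_\rho\to\infty$.

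The abelian groups satisfy a common law, and so do the groups $K^n$. This suggests a question that we have not seen raised: \emph{which laws make Wigderson's conjecture true?} We answer it. If $\cC$ is the class of finite groups in a nontrivial variety, then
\[
W_t(\cC)=\begin{cases}\Theta(1/\sqrt t)&\text{if the groups in $\cC$ are nilpotent of bounded class,}\\ 1\ \text{ for every $t$}&\text{otherwise,}\end{cases}
\]
with implied constants depending on the bound on the class. So there is no intermediate behavior. For groups of class $c$ and exponent $q$ we also obtain $W_t(\rho)=O(\sqrt{c/t})$, with an absolute constant, provided $t\ge\max(q,c^2)$. Groups of exponent $4$ show that this is best possible.

Most of the work goes into the upper bound. The obvious approach is to find a nontrivial scalar among the iterated commutators of the $\rho(g_i)$, but this gives only a small gap below $1$, and no decay in $t$. We instead compare two estimates for the singular values of $A=\sum_i\rho(g_i)$. The first holds in every finite group: for any fixed $b$, with probability at least $1/2$, all but a fraction $\exp(-t^{b})$ of them are $O_b(\sqrt t)$. The second is deterministic and uses nilpotence: if $\norm A\ge2$, then a fraction at least $\exp(-t^{O_c(1)})$ of them exceed $\norm A/2$.

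The model for the second estimate is Warning's theorem~\cite{War}, that a small system of low-degree equations over a finite field has either no solutions or a large proportion of them. Our argument gives a statement of this kind for the variable $X_H$ of~\cite{MR}, the dimensionwise fraction of $\rho$ fixed by a subgroup $H$. In a nilpotent group of bounded class, $X_H$ is either $0$ or at least inverse quasipolynomial in $|H|$.

\paragraph{Notation; monomial representations}
Representations are complex and unitary, and $\norm\cdot$ is the Euclidean or operator norm. We always write $A=\sum_{i=1}^t\rho(g_i)$. Implied constants are absolute, except for the dependence shown in a subscript. For $\alpha\in\R^L$, let $\tor\alpha$ be the distance from $\alpha$ to $\Z^L$ in the maximum norm. A \emph{variety} is the class of all groups satisfying a given set of laws.

Every irreducible representation $\rho$ of a finite nilpotent group $G$ is monomial: it has an orthonormal basis whose lines are permuted transitively by $G$. Given a vector $v$ of this basis, let $M$ be the stabilizer of the line $\C v$, let $\lambda$ be the character by which $M$ acts on that line, and put $v_x=\rho(x)v$. For any projection $\Pi$,
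\begin{equation}\label{eq:trace}
\frac{\tr\Pi}{d_\rho}=\Exp_{x\in G}\norm{\Pi v_x}^2 .
\end{equation}

\section{The tail of the spectrum}

In this section $G$ is any finite group, $\rho$ is nontrivial and irreducible, and $t\ge16$. Put $D=2d_\rho$ and
\[
T_j=\begin{pmatrix}0&\rho(g_j)\\ \rho(g_j)^*&0\end{pmatrix},\qquad S_j=T_1+\cdots+T_j,\qquad S_0=0 .
\]
The eigenvalues of $S_t$ are the singular values of $A$ and their negatives. Let $T$ be distributed as the $T_j$. By Schur orthogonality,
\begin{equation}\label{eq:schur}
\norm T=1,\qquad \Exp T=0,\qquad \Exp|\inner{Tu}{v}|^2\le 2/D\quad\text{for all unit vectors $u,v$}.
\end{equation}
For a Hermitian $D\times D$ matrix $S$, let $\nu_S(y)$ be the fraction of its eigenvalues that exceed $y$, and let $\tau(S)=\tr S/D$.

\paragraph{The bulk}
We begin with a polynomial bound. It comes from Lindeberg's replacement method, in the spirit of~\cite{BvH,Chen}.

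\begin{lemma}\label{lem:bulk}
There is an absolute constant $C_0>0$ such that, with probability at least $9/10$, we have $\nu_{S_j}(C_0\sqrt t)\le t^{-6}$ for all $j\le t$.
\end{lemma}

\begin{proof}
Let $Y$ be a centered Gaussian Hermitian matrix with the same covariance as $T$, both regarded as real random vectors. The unit sphere of $\C^D$ has a $\frac14$-net of size at most $81^D$, and $\norm Y$ is at most twice the maximum of $|\inner{Yu}{u}|$ on the net. So~\eqref{eq:schur} gives
\[
\Pr[\norm Y>y]\le 2\cdot81^De^{-y^2D/16}\le e^{-y^2D/32}\qquad(y\ge13).
\]
Put $a=\min(D,\ln t)$ and $\theta=a/\sqrt t\le1$. Since $2\le a\le D$, integrating this tail gives $\Exp e^{a\norm Y}\le e^{O(a)}$ and $\Exp\norm Y^3e^{\norm Y}=O(1)$.

For Hermitian $B$ and $Z$, let $f(s)=\tau(e^{B+sZ})$. Duhamel's formula and H\"older's inequality for Schatten norms give
\[
|f'''(s)|\le\norm Z^3f(s)\le\norm Z^3e^{\norm Z}f(0)\qquad(0\le s\le1).
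\]
Expand to second order with $Z=\theta T$ and with $Z=\theta Y$. The first two moments agree, so
\[
\Exp\tau(e^{B+\theta T})\le\Exp\tau(e^{B+\theta Y})+O(\theta^3)\,\tau(e^B)\le\bigl(1+O(\theta^3)\bigr)\Exp\tau(e^{B+\theta Y}),
\]
where the last step uses the convexity of $B\mapsto\tau(e^B)$. Replace the $T_j$ one at a time by independent copies of $Y$. As $t\theta^3=O(1)$, we get
\[
\Exp\tau(e^{\theta S_t})\le e^{O(t\theta^3)}\Exp e^{a\norm Y}\le e^{O(a)} .
\]
By convexity again, $\tau(e^{\theta S_j})$ is a submartingale. Doob's inequality shows that, with probability at least $9/10$, for all $j\le t$,
\[
\nu_{S_j}(C_0\sqrt t)\le e^{-C_0a}\,\tau(e^{\theta S_j})\le10\,e^{O(a)-C_0a}\le e^{-6a},
\]
provided $C_0$ is large enough. If $a=\ln t$, this is the claim. If $a=D$, the bound is less than $1/D$, so the left side is $0$.
\end{proof}

\paragraph{One more element}
A new random element barely couples two small subspaces. We exploit this by splitting it into a part controlled by the quadratic form of $S$ and a part of small Hilbert--Schmidt norm, a device that goes back to Cwikel~\cite{Cwi}.

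\begin{lemma}\label{lem:step}
Let $S$ be a fixed Hermitian matrix, let $y\in\R$, and let $m\ge1$. There is a nonnegative function $Z$ of $T$ such that
\[
\nu_{S+T}(y+2/m)\le\nu_S(y)+Z\qquad\text{and}\qquad\Exp Z\le4m^2\,\nu_S(y-1)\,\nu_S(y-1-m).
\]
\end{lemma}

\begin{proof}
Let $P_1,P_2,P_3$ be the spectral projections of $S$ for the intervals $(y-1,y]$, $(y-1-m,y-1]$ and $(-\infty,y-1-m]$. Put $E=P_1TP_1+P_1TP_2+P_2TP_1$. If $v=v_1+v_2+v_3$ with $v_i$ in the range of $P_i$, then
\begin{align*}
\inner{(T-E)v}{v}&\le2\norm{v_1}\norm{v_3}+\norm{v_2+v_3}^2\le\tfrac1m\norm{v_1}^2+\norm{v_2}^2+(1+m)\norm{v_3}^2,\\
\inner{Sv}{v}&\le y\norm v^2-\norm{v_2}^2-(1+m)\norm{v_3}^2 .
\end{align*}
So the form of $S+T-E$ is at most $y+1/m$ on a subspace of codimension $D\nu_S(y)$. The form of $E$ is at most $1/m$ on a subspace of codimension at most $m^2\tr E^2$. Intersecting the two subspaces and applying the min-max principle gives the first inequality, with $Z=m^2\tau(E^2)$.

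In an eigenbasis of $S$, the matrix $E$ retains at most $2\rk(P_1)\rk(P_1+P_2)$ entries of $T$. Each has second moment at most $2/D$, which gives the second inequality.
\end{proof}

\paragraph{The tail}
We iterate Lemma~\ref{lem:step} by the layered induction that Azar, Broder, Karlin and Upfal~\cite{ABKU} introduced for balanced allocations.

\begin{proposition}\label{prop:tail}
Let $C_1=C_0+7$, and let $s$ be an integer with $1\le s\le t$. With probability at least $1/2$, the fraction of the singular values of $A$ that exceed $C_1\sqrt{st}$ is at most $\exp\bigl(-(t/s)^{s/2}\bigr)$.
\end{proposition}

\begin{proof}
Let $m=\lceil\sqrt{t/s}\,\rceil$, and let $f_k$ be the number of compositions of $k$ into parts $1$ and $m+1$. Thus $f_0=\cdots=f_m=1$, and $f_k=f_{k-1}+f_{k-1-m}$ for $k>m$. Define
\[
n_j(k)=\nu_{S_j}\bigl(C_0\sqrt t+2j/m+k\bigr),\qquad\beta_k=\frac{e^{-f_k}}{80m^2t^2},
\]
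and let $\mathcal E_k$ be the event that $n_j(k)\le\beta_k$ for all $0\le j\le t$. Since $m^2\le4t$ and $t\ge16$, we have $\beta_0\ge t^{-6}$. By Lemma~\ref{lem:bulk}, the events $\mathcal E_0,\ldots,\mathcal E_m$ all hold with probability at least $9/10$.

Fix $k>m$. We have $n_0(k)=0$, and Lemma~\ref{lem:step} gives $n_{j+1}(k)\le n_j(k)+Z_j$, where $Z_j\ge0$ and
\[
\Exp[Z_j\mid g_1,\ldots,g_j]\le4m^2\,n_j(k-1)\,n_j(k-1-m).
\]
Let $Z_j'=Z_j$ if $n_j(k-1)\le\beta_{k-1}$ and $n_j(k-1-m)\le\beta_{k-1-m}$, and let $Z'_j=0$ otherwise. Then
\[
\Exp\sum_{j<t}Z_j'\le4m^2t\,\beta_{k-1}\beta_{k-1-m}=\frac{\beta_k}{20t}.
\]
If $\mathcal E_{k-1}$ and $\mathcal E_{k-1-m}$ hold and $\mathcal E_k$ fails, then $\sum_jZ'_j>\beta_k$. By Markov's inequality this has probability at most $1/(20t)$.

Now take $k=s(2m+1)\le5\sqrt{st}\le5t$. A union bound over the levels shows that $\mathcal E_k$ fails with probability at most $1/10+1/4$. Concatenating compositions gives $f_k\ge f_{2m+1}^{\,s}\ge m^s\ge(t/s)^{s/2}$. Also $C_0\sqrt t+2t/m+k\le C_1\sqrt{st}$. So on $\mathcal E_k$ the fraction in question is at most $2\beta_k\le\exp(-(t/s)^{s/2})$.
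\end{proof}

\section{Nilpotent groups and the main theorem}

We now specialize to nilpotent groups, where the thin tail allowed by Proposition~\ref{prop:tail} cannot reach far.

\begin{theorem}\label{thm:main}
Let $c,t\ge1$. Let $G$ be a finite nilpotent group of class at most $c$ and exponent $q$, and let $\rho$ be a nontrivial irreducible representation of $G$.
\begin{enumerate}
\item[(a)] $W_t(\rho)=O_c(1/\sqrt t)$.
\item[(b)] If $t\ge\max(q,c^2)$, then $W_t(\rho)=O(\sqrt{c/t})$.
\item[(c)] The class $\cC$ of finite groups of nilpotency class at most $c$ and exponent dividing $4$ satisfies $W_t(\cC)\ge\min\bigl(1/2,\sqrt{c/(6t)}\bigr)$.
\end{enumerate}
\end{theorem}

In particular, Wigderson's conjecture holds for the powers of a nontrivial finite group $K$ if and only if $K$ is nilpotent. Indeed, any other $K$ has a nontrivial quotient with trivial center, to which~\cite{MR} applies. The constant that our proof gives in (a) is much larger than $\sqrt c$, and we do not know whether (b) holds without the restriction on $t$.

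The proof needs two facts about polynomials, and a way to apply them to monomial representations.

\paragraph{Small values of polynomials}
The first lemma is a relative of Schmidt's results on small fractional parts~\cite{Schm}, and we prove it by Brauer's diagonalization method~\cite{Bra}. It is essential for us that the solution has a coordinate equal to $1$.

\begin{lemma}\label{lem:brauer}
For each $\ell\ge0$ there is a positive integer $e_\ell$ with the following property. Let $L\ge2$ be an integer, let $N=L^{e_\ell}$, and let $P:\R^N\to\R^L$ be a polynomial map of degree at most $\ell$ with $P(0)=0$. Then some $n\in\{0,\ldots,2^N\}^N$ has a coordinate equal to $1$ and satisfies $\tor{P(n)}\le2^{-L}$.
\end{lemma}

\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial. By the Hilbert--Waring theorem there is an $\omega=\omega(\ell)$ such that every nonnegative integer is a sum of $\omega$ $\ell$th powers of nonnegative integers. Put
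\[
Q=2^{L+2},\qquad U=Q^L,\qquad\sigma=L(L+1)(L+2),\qquad J=3\omega\sigma^2 .
\]

We first treat diagonal forms. We claim that for any $\alpha_1,\ldots,\alpha_J\in\R^L$ there is a $u\in\{0,\ldots,U\}^J$, with a coordinate equal to $1$, such that
\begin{equation}\label{eq:diag}
\Bigl|\sum_i\alpha_iu_i^\ell\Bigr|_{\mathbb T}\le2^{-L-1}.
\end{equation}
Cut $\R^L/\Z^L$ into $2^\sigma$ cubes of side $1/(QU)$, and color each $\sigma$-subset of $\{1,\ldots,J\}$ by the cube containing the corresponding sum of the $\alpha_i$. Since $\binom J\sigma\ge(3\omega\sigma)^\sigma>2^\sigma\sigma!\,\omega^\sigma$, the Erd\H os--Rado lemma~\cite{ER} gives a monochromatic sunflower with $\omega+1$ petals. The petals are disjoint and nonempty, and their sums $\beta_0,\ldots,\beta_\omega$ satisfy $\tor{\beta_j-\beta_0}\le1/(QU)$. By Dirichlet's theorem there is an integer $1\le a\le U$ with $\tor{a\beta_0}\le1/Q$. Write $a=m_0^\ell+\cdots+m_\omega^\ell$ with $m_0=1$. Let $u$ equal $m_j$ on the $j$th petal and $0$ off the petals. The sum in~\eqref{eq:diag} is then $a\beta_0+\sum_jm_j^\ell(\beta_j-\beta_0)$, which is within $2/Q$ of $\Z^L$. This proves the claim.

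For general $P$, let $L'$ be the least integer with
\[
L'\ge L(J+1)^\ell\qquad\text{and}\qquad2^{L'}\ge2^{L+1}(J+1)^\ell U^\ell,
\]
and let $N'=(L')^{e_{\ell-1}}$. Since $J$, $L'$, $N'$ and $\log_2U$ are at most $L^{O_\ell(1)}$, we can choose $e_\ell$ so that $N\ge JN'$ and $2^N\ge U2^{N'}$ for all $L\ge2$. Take $J$ disjoint blocks of $N'$ coordinates. For vectors $v_1,\ldots,v_J$ supported on the respective blocks, expand
\[
P(u_1v_1+\cdots+u_Jv_J)=\sum_\mu C_\mu u^\mu .
\]
There are at most $(J+1)^\ell$ monomials, and there is no constant term. Suppose that $u_i$ is the last variable occurring in $u^\mu$. Then $C_\mu$ depends only on $v_1,\ldots,v_i$ and is homogeneous of degree $\mu_i\ge1$ in $v_i$. Moreover $\mu_i\le\ell-1$, unless $u^\mu=u_i^\ell$.

By the inductive hypothesis we can therefore choose $v_1,v_2,\ldots$ in turn, each with entries in $\{0,\ldots,2^{N'}\}$ and with an entry equal to $1$, so that $\tor{C_\mu}\le2^{-L'}$ for every monomial other than the $u_i^\ell$. Apply~\eqref{eq:diag} to the coefficients of the $u_i^\ell$. The other monomials contribute at most $(J+1)^\ell U^\ell2^{-L'}\le2^{-L-1}$, so $n=\sum_iu_iv_i$ is as required.
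\end{proof}

For bounded exponent we use instead a known form of Chevalley's theorem, due in essence to Schanuel~\cite{Scha}; see also Wilson~\cite{Wil}.

\begin{lemma}\label{lem:chev}
Let $Q$ be a power of a prime $p$, let $L,\ell\ge1$, and let $N=L\ell Q$. Let $P:\R^N\to\R^L$ be a polynomial map of degree at most $\ell$ with $P(0)=0$ and $P(\Z^N)\subseteq Q^{-1}\Z^L$. Then $P(n)\in\Z^L$ for some nonzero $n\in\{0,1\}^N$.
\end{lemma}

\begin{proof}
For an integer $y$, Lucas's theorem shows that $\binom{y-1}{Q-1}$ is prime to $p$ exactly when $Q$ divides $y$. The polynomial $\prod_j\binom{QP_j(n)-1}{Q-1}$ is integer-valued and has degree less than $N$, so its alternating sum over $\{0,1\}^N$ is zero. The term $n=0$ is prime to $p$, and hence so is some other term.
\end{proof}

\paragraph{Polynomial equations for a subgroup}
Let $t\ge2$, and let $\Gamma$ be the free nilpotent group of class $c$ on generators $y_1,\ldots,y_t,z_1,\ldots,z_N$. Let $I$ be the augmentation ideal of $\Z[\Gamma]$, and extend functions on $\Gamma$ linearly to $\Z[\Gamma]$. We record the standard theory of Mal'cev coordinates~\cite{CG,Hall} in the form we need.

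\begin{lemma}\label{lem:malcev}
Let $\Lambda$ be a subgroup of finite index in $\Gamma$. There are elements $\gamma_1,\ldots,\gamma_m\in\Lambda$ and an injection $\xi=(\xi_1,\ldots,\xi_m):\Gamma\to\R^m$ with the following properties. An element $\gamma$ lies in $\Lambda$ if and only if $\xi(\gamma)\in\Z^m$, and in that case $\gamma=\gamma_1^{\xi_1(\gamma)}\cdots\gamma_m^{\xi_m(\gamma)}$. Each $\xi_i$ vanishes on $I^{c+1}$.
\end{lemma}

\begin{proof}
Both $\Gamma$ and $\Lambda$ are lattices in the real Mal'cev completion of $\Gamma$. Choose a Mal'cev basis $\gamma_1,\ldots,\gamma_m$ for $\Lambda$ adapted to the lower central series of this Lie group, and let the $\xi_i$ be the coordinates of the second kind. Only the last assertion needs comment. Give $\xi_i$ weight $l\le c$ if $\gamma_i$ lies in the $l$th term of the series and not in the next. By the Baker--Campbell--Hausdorff formula, $\xi_i(\gamma\gamma')-\xi_i(\gamma)-\xi_i(\gamma')$ is a polynomial in $\xi(\gamma)$ and $\xi(\gamma')$, each of whose monomials involves both arguments and has weight at most that of $\xi_i$. So for fixed $\gamma$, the operation $f\mapsto f(\gamma\,\cdot)-f$ strictly lowers the weighted degree of a polynomial in the coordinates. Any $c+1$ such operations annihilate $\xi_i$.
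\end{proof}

For $\gamma\in\Gamma$ and $n\in\Z$ we have
\begin{equation}\label{eq:binom}
\gamma^n\equiv\sum_{l=0}^c\binom nl(\gamma-1)^l\pmod{I^{c+1}}.
\end{equation}
For a sequence $u=(u_1,\ldots,u_l)$ in $\{1,\ldots,t\}$ with $0\le l\le c$, put $\Delta_u=(y_{u_1}-1)\cdots(y_{u_l}-1)$. There are at most $2t^c$ such sequences. For an integer $R\ge2$, let $\Sigma_R\subseteq\Gamma$ be the set of products of at most $R$ factors $y_i^{\pm1}$. Multiplying out~\eqref{eq:binom} gives the Magnus expansion of each $w\in\Sigma_R$:
\begin{equation}\label{eq:magnus}
w\equiv\sum_um_u(w)\Delta_u\pmod{I^{c+1}},\qquad m_u(w)\in\Z,\qquad\sum_u|m_u(w)|\le\binom{R+c}{c}\le(R+1)^c .
\end{equation}
By Lemma~\ref{lem:malcev} these coefficients determine $w$, so
\begin{equation}\label{eq:growth}
|\Sigma_R|\le\bigl(2(R+1)^c+1\bigr)^{2t^c}\le R^{6ct^c}.
\end{equation}

Now let $G$ be a finite nilpotent group of class at most $c$ and exponent $q$. Fix a subgroup $M$, a one-dimensional character $\lambda$ of $M$, and arbitrary elements $g_1,\ldots,g_t\in G$. Let $B_R$ be the set of products of at most $R$ factors $g_i^{\pm1}$, so that $|B_R|\le|\Sigma_R|$. Call $x\in G$ \emph{$(R,\eps)$-good} if, for every $h\in B_R$,
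\[
x^{-1}hx\in M\quad\Longrightarrow\quad h\in M\ \text{ and }\ |\lambda(x^{-1}hx)-\lambda(h)|\le\eps .
\]
In a monomial representation, this says that every short word fixing the line of $v_x$ also fixes the line of $v$, and acts on the two lines by nearly the same scalar. The identity is good. The next lemma shows that good elements are never very rare, however large $G$ is.

\begin{lemma}\label{lem:good}
For $0<\eps\le1$, the proportion of $(R,\eps)$-good elements of $G$ is at least
\[
\exp\bigl(-(t\log_2(R/\eps))^{O_c(1)}\bigr).
\]
The proportion of $(R,0)$-good elements is at least $\exp\bigl(-(tq)^{O(c)}\log_2R\bigr)$.
\end{lemma}

\begin{proof}
Let $r=\lceil6ct^c\log_2R\rceil$. Let $L$ be the least integer with $L\ge2t^c(r+1)$ and $2^L\ge7(R+1)^c/\eps$, and let $N=L^{e_c}$. Take arbitrary $x_1,\ldots,x_N\in G$. We will find a good element of the form $x_1^{n_1}\cdots x_N^{n_N}$.

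Define $\psi:\Gamma\to G$ by $y_i\mapsto g_i$ and $z_j\mapsto x_j$, and apply Lemma~\ref{lem:malcev} to $\Lambda=\psi^{-1}(M)$. For $\gamma\in\Gamma$, the function $n\mapsto\xi_i(\gamma^n)$ is a polynomial of degree at most $c$, by~\eqref{eq:binom}. It takes integer values on $q\Z$, because $\gamma^q\in\Lambda$. Newton interpolation therefore gives
\begin{equation}\label{eq:denom}
\xi_i(\gamma)\in\sum_{l=0}^c\binom{1/q}{l}\Z ,
\end{equation}
and in particular the $\xi_i$ take rational values.

We next encode $\lambda$ and $M$ by a few integer or rational combinations of the $\xi_i$. Choose $\theta_i\in q^{-1}\Z$ with $\lambda(\psi(\gamma_i))=e^{2\pi\mathrm i\theta_i}$, and put $\phi_0=\sum_i\theta_i\xi_i$. Then $\lambda\circ\psi=e^{2\pi\mathrm i\phi_0}$ on $\Lambda$.

Let $\phi$ be a random integer combination of the $\xi_i$, with coefficients independent and uniform modulo a common denominator of the numbers in~\eqref{eq:denom}. If $w\notin\Lambda$, then $\phi(w)$ is uniform on a nontrivial finite subgroup of $\R/\Z$, so $\tor{\phi(w)}\ge1/5$ with probability at least $1/2$. By~\eqref{eq:growth} we have $|\Sigma_R\setminus\Lambda|<2^r$. Hence there are integer combinations $\phi_1,\ldots,\phi_r$ such that
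\begin{equation}\label{eq:sep}
\max_{1\le j\le r}\tor{\phi_j(w)}\ge1/5\qquad\text{for all }w\in\Sigma_R\setminus\Lambda .
\end{equation}
These $r$ functions take integer values on all of $\Lambda$.

For $n\in\Z^N$ put $z(n)=z_1^{n_1}\cdots z_N^{n_N}$, and define
\[
P_{j,u}(n)=\phi_j\bigl(z(n)^{-1}\Delta_u\,z(n)\bigr)-\phi_j(\Delta_u)\qquad(0\le j\le r).
\]
Each $\phi_j$ vanishes on $I^{c+1}$, so by~\eqref{eq:binom} these are polynomials of total degree at most $c$. They vanish at $0$, and there are at most $L$ of them. Take $n$ from Lemma~\ref{lem:brauer} and put $z=z(n)$. By~\eqref{eq:magnus},
\begin{equation}\label{eq:close}
\tor{\phi_j(z^{-1}wz)-\phi_j(w)}\le(R+1)^c2^{-L}\le\eps/7\qquad(w\in\Sigma_R,\ 0\le j\le r).
\end{equation}
If $z^{-1}wz\in\Lambda$, then~\eqref{eq:sep} and~\eqref{eq:close} force $w\in\Lambda$. The case $j=0$ then shows that the values of $\lambda\circ\psi$ at these two elements differ by at most $2\pi\eps/7<\eps$. Thus $\psi(z)=x_1^{n_1}\cdots x_N^{n_N}$ is good.

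Now choose $x_1,\ldots,x_N$ independently and uniformly. For each fixed $n$ with a coordinate equal to $1$, the product $x_1^{n_1}\cdots x_N^{n_N}$ is uniform in $G$. We have shown that, in every outcome, a fixed list of at most $(2^N+1)^N$ such products contains a good element. By the union bound, the proportion of good elements is at least $(2^N+1)^{-N}$. This proves the first assertion.

For the second, suppose first that $q$ is a power of a prime $p$. The number $\binom{1/q}{l}$ is integral at every other prime, and the power of $p$ in its denominator is that in $q^l\,l!$. So it lies in $q^{-2l}\Z$, and by~\eqref{eq:denom} every $\phi_j$ takes values in $Q^{-1}\Z$, where $Q=q^{2c+1}$. Repeat the argument with $L=2t^c(r+1)$ and $N=LcQ$, using Lemma~\ref{lem:chev} in place of Lemma~\ref{lem:brauer}. The left side of~\eqref{eq:close} is now zero, so a proportion at least $2^{-N}$ of the elements are $(R,0)$-good. Here $N\le(tq)^{O(c)}\log_2R$.

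In general, $G$ and $M$ are the direct products of their Sylow subgroups, and at most $q$ primes are involved. An element is $(R,0)$-good if each of its components is $(R,0)$-good for the corresponding components of $M$, $\lambda$ and the $g_i$. Multiplying the proportions finishes the proof.
\end{proof}

\paragraph{Fixed vectors}
Our first application concerns $X_H$. To see the analogy with Warning's theorem, let $G$ act on the functions on $\F_p^m$ by translations and by the phases $e^{2\pi\mathrm if/p}$ with $\deg f<c$. If $H$ is a group of such phases, then $X_H$ is the density of the common zeros of the corresponding polynomials, and Warning's theorem says that it is $0$ or at least $|H|^{1-c}$. We obtain a weaker bound, valid for all nilpotent groups of class $c$.

\begin{theorem}\label{thm:warning}
Let $\rho$ be an irreducible representation of a finite nilpotent group $G$ of class at most $c$, and let $H\le G$. Let $X_H$ be the dimension of the space of $H$-fixed vectors divided by $d_\rho$. Then either $X_H=0$ or $X_H\ge\exp\bigl(-(1+\log_2|H|)^{O_c(1)}\bigr)$.
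\end{theorem}

\begin{proof}
We may assume $H\ne1$. Let $\Pi$ be the projection onto the $H$-fixed vectors. Then
\[
\norm{\Pi v_x}^2=\frac1{|H|}\sum_{h\in H\cap xMx^{-1}}\lambda(x^{-1}hx),
\]
which is at least $1/|H|$ if every term equals $1$, and is zero otherwise. If $X_H>0$, choose the basis vector $v$ with $\Pi v\ne0$, so that $\lambda$ is trivial on $H\cap M$. Choose $t$ generators of $H$ with $2\le t\le1+\log_2|H|$, and take $R=|H|$ and $\eps=1/|H|$. Then $B_R=H$, and distinct $|H|$th roots of unity are more than $\eps$ apart. Hence $\norm{\Pi v_x}^2\ge1/|H|$ for every good $x$. Now apply~\eqref{eq:trace} and Lemma~\ref{lem:good}.
\end{proof}

\paragraph{The top of the spectrum}
The subgroup generated by the $g_i$ may be arbitrarily large. For the main theorem we therefore need a local version of this argument.

\begin{proposition}\label{prop:edge}
Let $\rho$ be an irreducible representation of a finite nilpotent group $G$ of class at most $c$ and exponent $q$. Let $t\ge16$, and let $g_1,\ldots,g_t\in G$ be any elements with $\norm A\ge2$. Then at least a fraction $\exp(-t^b)$ of the singular values of $A$ exceed $\norm A/2$, where $b$ is a positive integer depending only on $c$. If $q\le t$, we may take $b=O(c)$.
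\end{proposition}

\begin{proof}
Let $k=t^{3c}$. By~\eqref{eq:growth},
\[
\log_2|B_{4k}|\le6ct^c(2+3c\log_2t)\le30c^2t^c\log_2t\le k .
\]
Write $(A^*A)^k=\sum_{h\in B_{2k}}a_h\rho(h)$, where $a_h\ge0$ and $\sum_ha_h=t^{2k}$. In the monomial basis this matrix has at most $2^k$ nonzero entries in each row and column, so its norm is at most $2^k$ times the largest modulus of an entry. We can thus choose the basis vector $v$, and with it $M$ and $\lambda$, so that
\begin{equation}\label{eq:big}
\norm{(A^*A)^kv}\ge2^{-k}\norm A^{2k}\ge2 .
\end{equation}

Let $x$ be $(4k,t^{-2k})$-good. Partition $B_{2k}$ according to the line spanned by $\rho(h)v_x$, and choose a representative $h_i$ in each part. If $h$ is in the part of $h_i$, then $x^{-1}h_i^{-1}hx\in M$. Since $h_i^{-1}h\in B_{4k}$, also $h_i^{-1}h\in M$. So
\[
\rho(h)v_x=\lambda(x^{-1}h_i^{-1}hx)\,\rho(h_i)v_x\qquad\text{and}\qquad\rho(h)v=\lambda(h_i^{-1}h)\,\rho(h_i)v ,
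\]
and the two scalars differ by at most $t^{-2k}$. Summing with the weights $a_h$, we find numbers $\alpha_i$ such that
\[
(A^*A)^kv_x=\sum_i\alpha_i\,\rho(h_i)v_x\qquad\text{and}\qquad\Bigl\|(A^*A)^kv-\sum_i\alpha_i\,\rho(h_i)v\Bigr\|\le1 .
\]
The vectors $\rho(h_i)v_x$ are orthonormal, and there are at most $2^k$ of them. By Cauchy--Schwarz,
\[
\norm{(A^*A)^kv}\le1+\sum_i|\alpha_i|\le1+2^{k/2}\norm{(A^*A)^kv_x}.
\]

Let $\Pi$ be the spectral projection of $A^*A$ for the eigenvalues above $\norm A^2/4$. The last inequality and~\eqref{eq:big} give
\[
2^{-3k-2}\norm A^{4k}\le\norm{(A^*A)^kv_x}^2\le\bigl(\norm{\Pi v_x}^2+2^{-4k}\bigr)\norm A^{4k},
\]
so $\norm{\Pi v_x}^2\ge2^{-4k}$. By~\eqref{eq:trace}, $\tr\Pi/d_\rho$ is at least $2^{-4k}$ times the proportion of good elements. Since $k$ and $\log_2(4kt^{2k})$ are at most $t^{O(c)}$, the two assertions follow from the two parts of Lemma~\ref{lem:good}.
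\end{proof}

We can now put the two estimates together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b$ from Proposition~\ref{prop:edge}, let $s=8(b+1)$, and suppose that $t\ge s^{4/3}$. Then $t\ge16$ and $(t/s)^{s/2}\ge t^{s/8}>t^b$. On the event of Proposition~\ref{prop:tail}, the inequality $\norm A>2C_1\sqrt{st}$ would contradict Proposition~\ref{prop:edge}. Hence
\[
\Pr\bigl[\norm A\le2C_1\sqrt{st}\,\bigr]\ge1/2 .
\]
Changing one $g_i$ changes $\norm A$ by at most $2$, so $\norm A$ has variance at most $t$ by the Efron--Stein inequality. Chebyshev's inequality gives $\Exp\norm A\le2C_1\sqrt{st}+\sqrt{2t}$, that is, $W_t(\rho)=O(\sqrt{s/t})$.

If $t<s^{4/3}$, then $W_t(\rho)\le1\le s^{2/3}/\sqrt t$. This proves (a). Under the hypothesis of (b) we have $s=O(c)=O(\sqrt t)$, so $t<s^{4/3}$ can occur only for $t=O(1)$. This proves (b).

For (c), first let $\rho$ be any nontrivial one-dimensional representation. Then $\Exp|A|^2=t$ and $\Exp|A|^4\le3t^2$, so H\"older's inequality gives
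\begin{equation}\label{eq:linear}
W_t(\rho)\ge1/\sqrt{3t}.
\end{equation}
Taking $G=\Z_2$ settles the case $c\le2$.

For $c\ge3$, let $G$ consist of the operators $(U_{f,a}F)(x)=(-1)^{f(x)}F(x+a)$ on the functions $F:\F_2^m\to\C$, where $a\in\F_2^m$ and $f$ is a polynomial of degree at most $c-1$. This group has exponent $4$. It has class at most $c$, because commutation with a translation lowers the degree of $f$. It acts irreducibly, because any operator commuting with it is diagonal and translation invariant.

Let $g_i=U_{f_i,a_i}$ be uniformly random, and let $m\to\infty$. With probability $1-o(1)$ the $a_i$ are linearly independent; fix such $a_i$. Let $r=\min(c-2,\lceil t/2\rceil)$, and let $\Omega$ be the set of sums of at most $r$ distinct $a_i$. Suppose that $x$ and $x'$ lie in different cosets of the span of the $a_i$. In suitable affine coordinates, $(x+\Omega)\cup(x'+\Omega)$ lies in a Hamming ball of radius $c-1$, and polynomials of degree at most $c-1$ interpolate every function on such a ball. So, as $x$ ranges over $2^{m-t}$ coset representatives, the events that all the $f_i$ vanish on $x+\Omega$ are pairwise independent. Each has probability $2^{-t|\Omega|}$, so by Chebyshev's inequality one of them occurs with probability $1-o(1)$.

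The submatrix of $A$ on that set $x+\Omega$ is the adjacency matrix of the Hamming ball of radius $r$ in $\{0,1\}^t$, a graph familiar from coding bounds~\cite{FT}. Its two outer layers form a biregular bipartite graph with degrees $r$ and $t-r+1$. Thus $\norm A\ge\sqrt{r(t-r+1)}\ge\sqrt{rt/2}$. Since $r\ge\min(c/3,t/2)$, this proves (c).
\end{proof}

\section{Varieties and the converse}

It remains to show that no other laws help.

\begin{theorem}\label{thm:variety}
Let $\cC$ be the class of finite groups in a nontrivial variety. If for some $c$ every group in $\cC$ is nilpotent of class at most $c$, then $W_t(\cC)=\Theta_c(1/\sqrt t)$. Otherwise $W_t(\cC)=1$ for every $t$.
\end{theorem}

For example, for $q\ge2$, Wigderson's conjecture holds for the finite groups satisfying $x^q=1$ exactly when $q$ is $2$ or $3$. In those two cases the class is at most $3$, by a theorem of Levi and van der Waerden (see~\cite{Rob}). For primes $q\ge5$ it is unbounded, by a theorem of Razmyslov~\cite{Raz}. If $q$ is divisible by a product $pp'$ of two primes, then the groups $\Z_p\wr\Z_{p'}^m$ satisfy the law and are not nilpotent of bounded class.

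We adapt the Plancherel argument of~\cite{MR}. There, $t$ elements generate a group of bounded order, and the center is trivial. Here $\cC$ may consist entirely of $p$-groups, which always have a center, and its $t$-generated members may be arbitrarily large. We will ask only that short words avoid the center, and we will replace finiteness by amenability. Let $F_t$ be the free group on $y_1,\ldots,y_t$, and for a class $\cD$ let $F_t(\cD)$ be its quotient by the laws common to all groups in $\cD$.

\begin{lemma}\label{lem:amenable}
Suppose that the groups in $\cC$ are not nilpotent of bounded class. Then the same is true of some subclass $\cD\subseteq\cC$ for which every $F_t(\cD)$ is amenable.
\end{lemma}

\begin{proof}
If $\cC$ contains a group $K$ that is not nilpotent, take $\cD=\{K\}$. Then $F_t(\cD)$ embeds in $K^{|K|^t}$, so it is finite.

Otherwise take $\cD=\cC$. We use three known theorems.
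\begin{enumerate}
\item[(i)] A finitely generated solvable group whose finite quotients are all nilpotent is nilpotent (Robinson; see~\cite[Chapter 15]{Rob}).
\item[(ii)] A finitely generated solvable Engel group is nilpotent (Gruenberg; see~\cite[Chapter 12]{Rob}).
\item[(iii)] If every finitely generated metabelian group satisfying a given law is virtually nilpotent, then so is every finitely generated residually finite group satisfying it (Burns and Medvedev~\cite{BM}).
\end{enumerate}
By (i), the free metabelian group of rank $2$ in our variety is nilpotent. So the variety has a law of the form $[y_1,y_2,\ldots,y_2]\,u=1$ with $u\in F_2''$. A metabelian group satisfying this law is an Engel group, so by (ii) the law meets the hypothesis of (iii). The group $F_t(\cC)$ is finitely generated and residually finite, and it satisfies the law. It is therefore virtually nilpotent, and hence amenable.
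\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variety}]
A nontrivial variety contains a cyclic group of prime order, so the first assertion follows from Theorem~\ref{thm:main}(a) and~\eqref{eq:linear}.

For the second, fix $t$ and take $\cD$ from Lemma~\ref{lem:amenable}. Write $Z_j(K)$ for the terms of the upper central series of $K$. Let $N$ be the set of $w\in F_t$ for which there is a $j$ such that, for every $K\in\cD$, all values of $w$ on $K$ lie in $Z_j(K)$. This is a normal subgroup containing the laws of $\cD$, so $F_t/N$ is amenable. Since the groups in $\cD$ are not nilpotent of bounded class, $y_1\notin N$.

Fix $k\ge1$, and let $\Sigma\subset F_t$ be the set of words of length at most $2k$. Choose one $j$ that works for all the words in $\Sigma\cap N$. For each $w\in\Sigma\setminus N$, choose $K_w\in\cD$ on which $w$ takes a value outside $Z_{j+1}(K_w)$. Then
\[
K=\prod_{w\in\Sigma\setminus N}K_w/Z_j(K_w)
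\]
is a nontrivial member of $\cC$. Each word in $\Sigma\cap N$ is a law of $K$, and each word in $\Sigma\setminus N$ takes a noncentral value on $K$.

Let $G=K^n$. Choose $\rho$ from the Plancherel measure of $G$, which gives it probability $d_\rho^2/|G|$, and let $\chi_\rho$ be its character. Column orthogonality gives $\Exp_\rho|\chi_\rho(h)/d_\rho|^2=1/|h^G|$, where $h^G$ is the conjugacy class of $h$. So for $w\in\Sigma\setminus N$,
\[
\Exp_{\rho,\,g_1,\ldots,g_t}\left|\frac{\chi_\rho(w(g_1,\ldots,g_t))}{d_\rho}\right|^2=\left(\Exp_{h_1,\ldots,h_t\in K}\frac1{|w(h_1,\ldots,h_t)^K|}\right)^{n}\longrightarrow0\qquad(n\to\infty).
\]
For $w\in\Sigma\cap N$ the normalized character value is always $1$. Expanding $(A^*A)^k$ into words, we conclude that
\[
\norm{A/t}^{2k}\ge\frac{\tr\,(A^*A)^k}{t^{2k}d_\rho}\longrightarrow p_k\quad\text{in probability},
\]
where $p_k$ is the probability that a uniformly random word $y_{i_1}^{-1}y_{i_2}\cdots y_{i_{2k-1}}^{-1}y_{i_{2k}}$ lies in $N$. The trivial representation has probability $|K|^{-n}\to0$, so $W_t(\cC)\ge p_k^{1/2k}$.

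As $k\to\infty$, this lower bound tends to the norm of $\frac1t\sum_iy_i$ on $\ell^2(F_t/N)$. Since $F_t/N$ is amenable, that norm is $1$ by Kesten's theorem~\cite{Kes}.
\end{proof}

\end{document}
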